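# On the Computational Complexity of Self-Attention Without SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Duman Keles, Wijewardena and Hegde showed that self-attention on $n$ tokens needs nearly quadratic time, even approximately, if the Strong Exponential Time Hypothesis (SETH) holds. SETH has since been refuted. We prove the lower bound with no hypothesis for algorithms over the reals that use arithmetic, comparisons, exponentials, logarithms or other o-minimal operations. Exact computation, multiplicative approximation and additive approximation each take $\Omega(n^2)$ operations. This holds in every head dimension and for almost every fixed choice of queries and keys, even with randomization and free preprocessing. In head dimension $n^\alpha$ the bound rises to the cost of rectangular matrix multiplication, and is tight. These results use values of unrestricted precision. For $O(\log n)$-bit inputs in logarithmic dimension, we show that quadratic hardness is equivalent to the Orthogonal Vectors Conjecture. We also give a truly subquadratic algorithm with inverse-polynomial error at the entry size where the algorithm of Alman and Song stops applying.

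## 1 Introduction

**Motivation.** A self-attention layer [1] scores every pair of tokens and uses the scores to average the tokens' values. Evaluated as written, it takes quadratic time. Duman Keles, Wijewardena and Hegde [2] gave evidence that this cost is inherent. Assuming SETH, they ruled out time $O(n^{2-\epsilon})$ in head dimension $\omega(\log n)$ for dot-product, softmax and $\ell_2$ attention, and proved an analogous bound for sliding windows. Their bounds allow multiplicative error and, for unnormalized dot-product scores, arbitrary additive error. They left randomized algorithms and average-case inputs open. Later work sharpened the parameters, still under SETH [3–5].

SETH was refuted in October 2026, in preprints by OpenAI and by Anthropic; see Gaspers [6] for a proof. Reductions that pass through Orthogonal Vectors, such as those of [2–4], survive under the Orthogonal Vectors Conjecture (OVC). As far as we know OVC is open, but it has lost its main support. This raises a question:

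> *How much of the quadratic barrier can be proved outright, and what must be assumed for the rest?*

**Our contributions.** Our main result, Theorem 1, removes the hypothesis for computation over the reals. It covers all four mechanisms of [2] and all three types of error. It replaces $n^{2-\epsilon}$ by $n^2$, and dimension $\omega(\log n)$ by any dimension, including one. It applies to randomized algorithms, and almost every choice of queries and keys is hard. It also determines the exponent for every polynomial head dimension, with any number of heads and with windows (Corollary 1).

Theorem 1 counts operations on real numbers and does not limit the precision of the values. It therefore gives no word-RAM lower bound for short inputs, whereas the reductions of [2–5] give conditional ones. For short inputs we prove two further results.

- Theorem 2 shows that OVC is necessary as well as sufficient for hardness at constant error. The hardness holds in dimension $c\ln n$ for every fixed $c>0$.
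- Theorem 3 gives a truly subquadratic algorithm for dimension $O(\log n)$, bounded entries and inverse-polynomial error.

In the normalization of Alman and Song [3], with dimension $\Theta(\log n)$, truly subquadratic time is thus possible for entries $O(\sqrt{\log n})$. Under OVC it is impossible for entries $\omega(\sqrt{\log n})$. Their algorithm requires entries $o(\sqrt{\log n})$.

**Table 1.** Comparison with earlier bounds. Here $d$ is the head dimension, and $b$ bounds the entries when scores are $\exp(Q_i\cdot K_j)$.

| Setting | Earlier | This paper |
|---|---|---|
| Real inputs, approximate output | $n^{2-o(1)}$, conditional, $d$ growing [2–5] | $\Omega(n^2)$, unconditional, $d\ge1$ |
| Real inputs, $d=n^\alpha$ | Matrix multiplication bound: conditional [4], or exact output with $d=\Omega(n)$ [7] | Unconditional, every $\alpha$, approximate output |
| Short inputs, lower bound | SETH or OVC suffices, $d=O(\log n)$ [3–5] | Equivalent to OVC, $d\le c\ln n$ for any $c>0$ |
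| Short inputs, $d=O(\log n)$, error $1/\mathrm{poly}(n)$ | $n^{1+o(1)}$ for $b=o(1)$ [3] | $n^{2-\Omega(1)}$ for $b=O(1)$ |

**Techniques.** With queries and keys fixed, attention is a linear map of the values. The chain rule writes the Jacobian of an $s$-step computation as a polynomial in $2s$ numbers. An approximate output need not have an approximately correct Jacobian. However, o-minimal functions oscillate only a bounded number of times, so there are inputs at which the error is nearly flat. At those inputs a quotient of two blocks of the Jacobian is nearly correct, even under multiplicative error. This quotient also cancels the softmax normalization. Differentiating once more, now in the matrix entries, gives an approximate bilinear algorithm for matrix multiplication with $2s$ products.

## 2 Related work

**Hardness of attention.** Alman and Song [3] proved hardness in dimension $O(\log n)$ at inverse-polynomial error, and Haverbeck et al. [5] extended it to coarse approximation. Gupta et al. [4] reached dimension $2^{\Theta(\log^* n)}$ for large entries. They reduce from maximum inner product, whose conditional hardness was later extended to superconstant dimension [9]. They also obtained the matrix multiplication bound from a high-dimensional version of OVC.

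The closest unconditional result is due to Saha, Xu, Ye and Yu [7]. They consider exact circuits with exponential and logarithm gates, for transformers with $L$ layers, $H$ heads and embedding dimension $\Omega(n)$. They prove size $LHn^{\omega-o(1)}$ when the matrix multiplication exponent $\omega$ exceeds 2. The preprint [8] transfers this to a class of machines and uses a quadratic bound when $\omega=2$. We treat only one layer. We know of no earlier unconditional quadratic bound on the operation count of approximate attention in small dimension.

**Speeding up self-attention.** High precision is attainable in subquadratic time for small entries [3] or fixed dimension [4, 10]. Sampling methods such as [11] pay polynomially in the inverse error. Our algorithm adapts an idea of Alman and Williams [12]: estimate a sum by sampling, then use a polynomial that is accurate near the estimate. We combine it with the Taylor features of [2, 3] and the grouping method of [13].

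**Fine-grained complexity.** Theorem 2 builds on known tools. One direction uses Rubinstein's gap theorem [14] and Chen's Chinese-remainder dimension reduction [15], applied to blocks of constant size. The other uses block guessing [16], the detection-to-listing method of [19], and softmax sampling by a perturbed maximum [17]. See also [18] for attention through vector search.

**Algebraic complexity.** Bounding the cost of a linear map by the transcendence degree of its entries is classical, going back to Motzkin, Belaga and Winograd; see [20]. The exact, single-column case of Theorem 1 is an application of that method. Differentiation has also been used to extract matrix multiplication from other problems [7, 21]. Our additions are the treatment of approximation and the tight dependence on the dimension under free preprocessing.

## 3 Notations and Preliminaries

Rows of a matrix $M$ are written $M_i$, and $\|M\|_\infty$ is its largest absolute entry. We put $\ell=\ln n$, and $\tilde O$ hides powers of $\ell$.

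### 3.1 Background on Self-Attention

A head has queries and keys $Q,K\in\mathbb R^{n\times d_k}$ and values $V\in\mathbb R^{n\times d_v}$. Its score function is
$$f(q,k)=e^{q\cdot k}\qquad\text{or}\qquad f(q,k)=e^{-\|q-k\|_2^2}.$$
Any positive temperature can be absorbed into $Q$ and $K$.

Given a window $w\le n$, put $S_{ij}=f(Q_i,K_j)$ if $|i-j|\le w$, and $S_{ij}=0$ otherwise. Full attention is the case $w=n$. A causal mask also sets $S_{ij}=0$ for $j>i$. The output is $Y=AV$, where $A$ is either $S$ or $S$ with each row divided by its sum.

A *mechanism* is any combination of these choices. With $H$ heads, each has its own $Q,K,V$, and all outputs are required. Following [2], an answer $\hat Y$ must meet one of these conditions:

- **(E)** $\hat Y=Y$.
- **(M)** $|\hat Y_{ij}-Y_{ij}|\le\mu|Y_{ij}|$ for all $i,j$, where $0\le\mu<1$.
- **(A)** $|\hat Y_{ij}-Y_{ij}|\le\mu$ for all $i,j$, where $\mu\ge0$.

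**Definition 1.** The queries and keys are *generic* if the numbers $f(Q_i,K_j)$ with $i>j$, taken over all heads, are algebraically independent over $\mathbb Q$.

### 3.2 Tame Algorithms

Fix an o-minimal expansion of the real field in which $\exp$ is definable. Call a set or function *tame* if it is definable there with real parameters. By Wilkie's theorem [23] one may take $(\mathbb R,+,\cdot,<,\exp)$. Arithmetic, roots, $\max$, $\exp$, $\ln$ and $\tanh$ are then tame. Partial operations are extended by zero.

We use four standard facts [22, Chapters 1, 3, 6 and 7].

- **(F1)** Tameness is preserved by first-order definitions, including composition and differentiation. Tame sets are Borel.
- **(F2)** In a tame family of subsets of $\mathbb R$, each member is a union of at most $k$ points and intervals, where $k$ depends only on the family.
- **(F3)** For tame $g:\mathbb R^N\to\mathbb R$, there is a finite partition of $\mathbb R^N$ into tame cells, each open or of measure zero. On each cell, $g$ agrees with a tame $C^1$ function defined on an open set containing that cell.
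- **(F4)** A tame family of nonempty sets has a tame choice function.

**Definition 2.** A *program* of length $s$ is a sequence of $s$ instructions. Each applies a tame function $\mathbb R^2\to\mathbb R$ to two inputs or earlier results. Designated instructions give the outputs. A *tame algorithm of cost $s$* is a finite set of programs of length at most $s$ such that, on every input, at least one of them answers correctly.

Consider a real RAM with tame operations of arity at most two, sign tests, coin flips and integer addressing. If it always halts within $s$ steps on inputs of a given size, it has finitely many execution paths, and each is a program. Definition 2 therefore covers every such machine whose success probability is positive on each input. It also allows rounding a real number to a word of any fixed length. It does not allow the unrestricted floor function.

### 3.3 Border Rank and OVC

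The *border rank* $\underline R(T)$ of a tensor $T$ is the least $r$ such that $T$ is a limit of sums of $r$ complex rank-one tensors. Let $h\odot\langle m,m,d\rangle$ be the tensor of $h$ independent products of an $m\times m$ matrix with an $m\times d$ matrix. It has $hm^2$ linearly independent slices, so its border rank is at least $hm^2$.

Let $\omega(1,1,\alpha)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^\alpha$ matrix. It is the same over $\mathbb R$ and $\mathbb C$, and is unchanged by permuting the three dimensions. The rectangular form of Schönhage's asymptotic sum inequality [24] says that
$$\underline R(h\odot\langle m,m,d\rangle)\ge h\,m^{\omega(1,1,\alpha)}\qquad(m\ge2,\ d\ge m^\alpha).\tag{1}$$

The Orthogonal Vectors problem (OV) asks whether two lists of $n$ Boolean vectors contain an orthogonal pair, one vector from each list. *OVC* states that for every $\epsilon>0$ there is $c$ such that OV in dimension $c\ell$ has no randomized $O(n^{2-\epsilon})$-time algorithm.

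**Definition 3.** $\mathrm{Att}(a,b)$ is full softmax dot-product attention with one head, $d_k\le a\ell$, $\|Q\|_\infty,\|K\|_\infty\le b$ and $V\in[0,1]^{n\times1}$. Entries have $O(\log n)$ bits. Algorithms run on a randomized word RAM and succeed with probability at least $2/3$.

Alman and Song divide inner products by $d_k$, so their entry bound is $b\sqrt{d_k}$.

## 4 Hardness of Computing Self-Attention

### 4.1 From Programs to Tensors

We need three lemmas, which are proved in Appendix A. The first supplies the hard inputs.

**Lemma 1.** *For either score function and every $d_k\ge1$, Lebesgue-almost all queries and keys are generic. This remains true under the constraint $Q=K$. For an explicit example, number the tokens of all heads consecutively and put $Q_i=K_i=(2^{2^{-i-1}},0,\dots,0)$.*

The second says that a bounded tame function is nearly flat somewhere in a large box.

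**Lemma 2.** *Let $u:\Omega\to\mathbb R^M$ be tame and $C^1$ on an open set $\Omega\subseteq\mathbb R^N$, and let $G\subseteq\Omega$ be tame. There is a constant $\kappa$ with the following property. Suppose that $\|u\|_\infty\le U$ on $G$, and that $G$ contains at least a $1/r$ fraction of the volume of a box $I_1\times\dots\times I_N$. Then at some point of $G$ in that box,*
$$|\partial_j u_a|\le\kappa rU/|I_j|\qquad\text{for all }a,j.$$
*One $\kappa$ serves all members of a tame family of pairs $(u,G)$.*

To differentiate a program, replace each instruction by one of the $C^1$ functions given by (F3). Doing this in all possible ways yields finitely many *smooth* programs of the same length, each $C^1$ on an open tame domain. On every input, one of them is defined and reproduces the original answer. We may therefore assume that all programs of an algorithm are smooth.

View a program of length $s$ as an acyclic multigraph with two edges entering each instruction. Give each edge $e$ a variable $c_e$. Let $J(c)_{aj}$ be the sum, over paths from input $j$ to output $a$, of the product of the edge variables. The entries of $J$ are integer polynomials in $2s$ variables. By the chain rule, the Jacobian of a smooth program at any point of its domain equals $J(c)$ for some real $c$.

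If there are $2p$ inputs and $p$ outputs, split $J=[J_1\mid J_2]$ into square blocks and define
$$\Phi(c)=J_1(c)^{-1}J_2(c)\qquad(c\in\mathbb C^{2s},\ \det J_1(c)\ne0).$$
Take $p=hmd_v$. For a tuple $x=(X_1,\dots,X_h)$ of $m\times m$ matrices, write $X(x)=\bigoplus_t X_t\otimes I_{d_v}$.

**Lemma 3.** *Suppose that $X(x^*)$ is a limit of values of $\Phi$, where the $hm^2$ coordinates of $x^*$ are algebraically independent over $\mathbb Q$. Then $2s\ge\underline R(h\odot\langle m,m,d_v\rangle)$.*

### 4.2 Block Gadgets for the Reduction

Let $3\le w\le n$, fix generic queries and keys, and put
$$m=\lfloor w/3\rfloor,\qquad h=H\left\lfloor\frac{n+w}{2w}\right\rfloor .$$
Then $m\ge w/5$ and $h\ge Hn/(3w)$.

In each head take $h/H$ blocks of $3m$ consecutive tokens, starting at positions $1,2w+1,4w+1,\dots$. The last block ends by position $n$. Tokens in the same block are within distance $w$, while tokens in different blocks are farther apart than $w$.

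Call the first two thirds of a block its *sources*, and the last third its *targets*. Under every mechanism, a target attends to all sources of its own block and to no other source.

Set the values of all non-source tokens to zero, and keep only the outputs of targets. Attention becomes the linear map
$$(v_1,v_2)\mapsto A_1v_1+A_2v_2,\qquad A_1=\bigoplus_t(N_tS'_t)\otimes I_{d_v},\quad A_2=\bigoplus_t(N_tS''_t)\otimes I_{d_v}.\tag{2}$$
Here $v_1,v_2\in\mathbb R^p$ collect the values in the first and second thirds. The $m\times m$ matrices $S'_t,S''_t$ hold the corresponding scores. The positive diagonal matrix $N_t$ holds the normalization, if any.

The $2hm^2$ scores are algebraically independent, so each $S'_t$ is invertible. The normalization cancels in
$$A_1^{-1}A_2=X(x^*),\qquad x^*=\big((S'_t)^{-1}S''_t\big)_{t\le h}.\tag{3}$$
The entries of the $S'_t$ and of $x^*$ are $2hm^2$ numbers that generate the same field as the scores. Hence the coordinates of $x^*$ are algebraically independent.

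### 4.3 Hardness of Dot-Product, Softmax, Sliding Window and $\ell_2$ Self-Attention

**Theorem 1.** *Let $3\le w\le n$ and $d_k,d_v,H\ge1$. Fix any mechanism, any generic queries and keys, and one of the conditions (E), (M), (A) with any admissible $\mu$. Every tame algorithm that takes the values as input and meets this condition has cost*
$$s\ \ge\ \tfrac12\,\underline R\big(h\odot\langle m,m,d_v\rangle\big)\ \ge\ \frac{Hnw}{150}.$$
*In particular, one head of full attention costs $\Omega(n^2)$. For (E) and (M), correctness is needed only when $\|V\|_\infty\le1$.*

The algorithm may depend arbitrarily on the queries and keys, so preprocessing them is free.

*Proof.* Fixing inputs to zero and discarding outputs does not increase the cost. We thus obtain $r$ smooth programs of length at most $s$ for the map (2). By (3) and Lemma 3, it suffices to show that $A_1^{-1}A_2$ is a limit of values of $\Phi$ for one of them. Condition (E) is (M) with $\mu=0$, so there are two cases. Implied constants below do not depend on the integer $L$, which tends to infinity.

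**Case 1: additive error.** For each $L$, some program is correct on at least a $1/r$ fraction of $[0,L]^{2p}$. One program $F$ has this property for infinitely many $L$. Let $G$ be the tame set on which it is defined and correct.

The function $u(v)=F(v)-A_1v_1-A_2v_2$ is bounded by $\mu$ on $G$. Lemma 2 gives points where the Jacobian of $F$ is $[A_1\mid A_2]+O(1/L)$. For large $L$ its first block is invertible, and the corresponding values of $\Phi$ tend to $A_1^{-1}A_2$.

**Case 2: multiplicative error.** Use the linear coordinates $y=A_1v_1+A_2v_2$ and $z=v_2$, and substitute $y_a=e^{\tau_a}$. Consider the box
$$(\tau,z)\in[-2L,-L]^p\times[0,\rho]^p.$$
Since $v_1=A_1^{-1}(y-A_2z)$, a small fixed $\rho>0$ ensures $\|v\|_\infty\le1$ on this box for all large $L$.

As before, one program $F$ is correct on at least a $1/r$ fraction of the box for infinitely many $L$. Put
$$u_a(\tau,z)=e^{-\tau_a}F_a(v(\tau,z)).$$
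These functions are tame and $C^1$, and lie in $[1-\mu,1+\mu]$ wherever $F$ is correct. Lemma 2 gives such a point in the box at which
$$E:=\partial u/\partial\tau=O(1/L),\qquad E':=\partial u/\partial z=O(1).$$

At this point let $D=\operatorname{diag}(y)$ and $W=\operatorname{diag}(u)+E$. Because $\mu<1$, for large $L$ the matrix $W$ is invertible and $W^{-1}=O(1)$. Differentiating $F_a=y_au_a$ in the coordinates $(y,z)$ gives
$$\partial F/\partial y=DWD^{-1},\qquad\partial F/\partial z=DE'.$$
In the original coordinates, the two blocks of the Jacobian are therefore
$$J_1=DWD^{-1}A_1,\qquad J_2=DWD^{-1}A_2+DE'.$$
Thus $J_1$ is invertible, and
$$J_1^{-1}J_2=A_1^{-1}A_2+A_1^{-1}DW^{-1}E'=A_1^{-1}A_2+O(e^{-L}).$$

This proves the first inequality in both cases. The second follows from $\underline R\ge hm^2\ge Hnw/75$. ∎

**Corollary 1.** *Fix $\alpha\ge0$, let $d_k\le d_v=\lceil w^\alpha\rceil$, and let $w\to\infty$. For generic queries and keys, the optimal cost under each of (E), (M), (A) is*
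$$Hn\,w^{\omega(1,1,\alpha)-1+o(1)}.$$
*For one head of full attention it is $n^{\omega(1,1,\alpha)+o(1)}$.*

*Proof.* Theorem 1 and (1) give the lower bound. For the upper bound, cover the nonzero scores of each head by $O(n/w)$ tiles of size $w\times w$. A tile needs one product of shape $w\times d_k\times w$, one of shape $w\times w\times d_v$, and $O(w^2+wd_v)$ other operations. ∎

**Remark.** Case 1 uses large values, and Case 2 uses values that nearly cancel. Some such feature is unavoidable under Definition 2, which permits table lookup when both the values and the required precision are bounded.

For an ordinary real RAM, the additive bound also holds for values in $[0,1]$, once $\mu$ is below a positive threshold depending on the sizes, $Q$ and $K$. To see this, fix a finite set of tame operations, allow arbitrary real constants, and suppose $2s<\underline R(h\odot\langle m,m,d_v\rangle)$. An $s$-step machine with sign tests and coin flips has at most $3^s$ paths, drawn from finitely many program shapes. Treat the constants and $\mu$ as parameters in Lemma 2. Case 1 with $L=1$ then gives a Jacobian within $O(\mu)$ of $[A_1\mid A_2]$, uniformly over these machines. By Lemma 3, $X(x^*)$ has positive distance from the values of each of the finitely many maps $\Phi$. So $\mu$ cannot be arbitrarily small. We do not estimate the threshold.

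### 4.4 Hardness of Softmax Self-Attention at Finite Precision

**Theorem 2.** *Fix an additive error $0<\mu<1/2$. The following are equivalent.*

1. *OVC holds.*
2. *For all $\epsilon,c>0$ there is $C$ such that neither $\mathrm{Att}(c,C)$ nor $\mathrm{Att}(C,c)$ can be solved in time $O(n^{2-\epsilon})$.*
3. *For every $\epsilon>0$ there is $C$ such that $\mathrm{Att}(C,C)$ cannot be solved in time $O(n^{2-\epsilon})$.*

*Proof.* Clearly 2 implies 3. Appendix B shows that 3 implies 1. We prove here that 1 implies 2, and may assume $\epsilon\le1$.

Repeating each coordinate $R^2$ times and dividing all entries by $R$ preserves inner products. It therefore suffices to treat $\mathrm{Att}(c,C)$.

Under OVC, Rubinstein's theorem [14] gives constants $\gamma,C_0>0$ for which the following problem has no $O(n^{2-\epsilon/4})$-time algorithm. The input is an integer $t$ and two lists of $n$ Boolean vectors of dimension at most $C_0\ell$. The task is to distinguish minimum Hamming distance at most $t$ between the lists from minimum distance greater than $(1+\gamma)t$.

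Choose $\beta>0$ so that Hamming balls of radius $\beta\ell$ have at most $\sqrt n$ points. Instances with $t\le\beta\ell$ are solved by enumeration in time $\tilde O(n^{3/2})$, so assume $t>\beta\ell$. Map each vector $a$ in the first list to $x=(a,\mathbf 1-a)$, and each $b$ in the second to $y=(\mathbf 1-b,b)$. Their Hamming distance is $x\cdot y$.

*Packing.* Let $k$ be a large constant. After padding with zeros, split the coordinates into $M=\lceil2C_0\ell/k^3\rceil$ blocks, each a $k^2\times k$ array. Choose $k^2$ distinct primes $p_j\in(k,k^3]$. Replace each column by the least nonnegative integer congruent to its $j$th bit modulo $p_j$ for every $j$. Block $g$ of $x$ and $y$ becomes a pair $X^g,Y^g\in\mathbb Z^k$ with
$$0\le X^g\cdot Y^g<W:=k^{6k^2+1}.$$
Since $p_j>k$, the original inner product of the block is $\pi(X^g\cdot Y^g)$, where $\pi(z)=\sum_j(z\bmod p_j)$.

Enumerate all $z\in\{0,\dots,W-1\}^M$ with $\sum_g\pi(z_g)\le t$. There are at most $W^M=n^{O(C_0\ln k/k)}$ such guesses, which is at most $n^{\epsilon/2}$ for large $k$ and $n$. For each guess,
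$$\Delta(x,y):=\sum_g(X^g\cdot Y^g-z_g)^2=\Big(\bigoplus_g(X^g,-z_g)^{\otimes2}\Big)\cdot\Big(\bigoplus_g(Y^g,1)^{\otimes2}\Big).$$

*The attention instance.* Use the right-hand vectors as keys, each with value 1. Use the left-hand vectors, multiplied by $-\lceil3k^3/(\gamma\beta)\rceil$, as queries. Append $M$ coordinates, equal to 1 in the queries and 0 in these keys.

Add one key with value 0. It is supported on the appended coordinates, where it has integer entries, as equal as possible, summing to $-\lceil\ell\rceil$. Its score with every query lies in $[1/(en),1/n]$. Duplicate one query, so that there are $n+1$ tokens.

All entries are bounded by a constant $C$. The dimension is $M((k+1)^2+1)\le c\ell$ for large $k$ and $n$.

**Case 1: some pair has $x\cdot y\le t$.** The guess $z_g=X^g\cdot Y^g$ gives this pair score 1. The output for $x$ is then at least $1-1/n$.

**Case 2: every pair has $x\cdot y>t+\gamma\beta\ell$.** For any guess and pair, the correctly guessed blocks contribute at most $t$ to $x\cdot y$. Each other block contributes at most $k^3$. Hence $\Delta\ge\gamma\beta\ell/k^3$, and every key with value 1 has score at most $n^{-3}$. All outputs are at most $e/n$.

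Error $\mu<1/2$ distinguishes the cases for large $n$. Repeating each call $O(\log n)$ times, an $O(n^{2-\epsilon})$ attention algorithm would solve Rubinstein's problem in time $\tilde O(n^{2-\epsilon/2})$, a contradiction. ∎

## 5 Polynomial Approximations of Self-Attention

We now show that the constant $C$ in Theorem 2 must grow as $\epsilon$ shrinks. For large $C$, a Taylor polynomial that is accurate on the whole range of $q\cdot k$ has too many monomials. We instead center the expansion at a random estimate of $q\cdot k$.

**Lemma 4.** *For every $C\ge1$ there is $\gamma>0$ such that the following holds for large $n$ and $d\le C\ell$. There are jointly random maps $\phi,\psi:[-C,C]^d\to\mathbb R^R$, with $R\le n^{0.1}$, such that for every $q,k$,*
$$\Pr\big[\,|\phi(q)\cdot\psi(k)-e^{q\cdot k}|>n^{-C-1}e^{q\cdot k}\,\big]\le2n^{-\gamma}.$$
*Their coordinates have magnitude $n^{O(1)}$. The maps can be sampled, and evaluated to $O(\log n)$ bits, in time $\tilde O(n^{0.1})$.*

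*Proof.* Choose $\beta>0$ with $\beta\ln(e(1+C/\beta))<0.05$, and put $g=\lceil\beta\ell\rceil$. The number of monomials of degree at most $g$ in $d$ variables is
$$\binom{d+g}{g}\le\big(e(1+C/\beta)\big)^g\le n^{0.05}.$$
Let $T_g(x)=\sum_{j\le g}x^j/j!$. If $|x|\le\eta\ell$ and $e\eta<\beta$, Taylor's theorem gives
$$\frac{|T_g(x)-e^x|}{e^x}\le e^{2|x|}\frac{|x|^{g+1}}{(g+1)!}\le n^{2\eta-\beta\ln(\beta/(e\eta))}.$$
Fix $\eta>0$ small enough that this is at most $n^{-C-1}$.

Put $\theta=\eta/(2C^2)$. Sample $r=\lceil\sigma\ell\rceil$ independent uniform coordinates $t_1,\dots,t_r$. The *type* $\tau$ of a key $k$ is $(k_{t_1},\dots,k_{t_r})$, rounded toward zero to multiples of $\theta$. For a small constant $\sigma>0$, there are at most $(2C/\theta+1)^r\le n^{0.05}$ types. Define
$$\xi(q,\tau)=\frac dr\sum_{j=1}^r q_{t_j}\tau_j.$$
Rounding changes this quantity by at most $C\theta d\le\eta\ell/2$. Without rounding, it is an average of $r$ independent variables in $[-C^3\ell,C^3\ell]$ with mean $q\cdot k$. By Hoeffding's inequality, when $\tau$ is the type of $k$,
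$$\Pr\big[|q\cdot k-\xi(q,\tau)|>\eta\ell\big]\le2e^{-r\eta^2/(8C^6)}\le2n^{-\gamma},\qquad\gamma=\frac{\sigma\eta^2}{8C^6}.$$

Index the features by a type $\tau$ and a multi-index $\nu$ with $|\nu|\le g$. Writing $\xi=\xi(q,\tau)$, set
$$\phi(q)_{\tau,\nu}=e^{\xi}\,T_{g-|\nu|}(-\xi)\,\frac{q^\nu}{\nu!},\qquad\psi(k)_{\tau,\nu}=\mathbf 1[k\text{ has type }\tau]\,k^\nu.$$
By the multinomial theorem, $\phi(q)\cdot\psi(k)=e^\xi T_g(q\cdot k-\xi)$, with $\xi$ evaluated at the type of $k$. This has the required accuracy whenever $|q\cdot k-\xi|\le\eta\ell$. The size and time bounds follow from $|\xi|\le C^3\ell$ and $g=O(\ell)$. ∎

The next proof removes the rare errors without locating them.

**Theorem 3.** *For every $C\ge1$ there is $\delta>0$ such that $\mathrm{Att}(C,C)$ can be solved with additive error $n^{-C}$ in time $O(n^{2-\delta})$, with probability at least $1-1/n$.*

*Proof.* Put $\zeta=\min(\gamma/2,0.4)$. Split the keys into $O(n^{1-\zeta})$ groups $\Gamma$ of size at most $n^\zeta$. Sample $\phi,\psi$, and compute
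$$\phi(Q_i)\cdot\sum_{j\in\Gamma}V_j\psi(K_j)\tag{4}$$
for every $i$ and $\Gamma$. All scores are at least $n^{-C^3}$. We can therefore round the features to $O(\log n)$ bits while adding relative error at most $n^{-C-1}$ per score.

Computing (4) takes $O(n^\zeta)$ matrix products of shape $N\times R\times N$, where $N=\Theta(n^{1-\zeta})$ and $R\le N^{0.17}$. Coppersmith's algorithm [25] performs each in $\tilde O(N^2)$ field operations. After scaling to integers, we may work modulo a sufficiently large prime of $O(\log n)$ bits. The total time is $\tilde O(n^{2-\zeta}+n^{1.1})$.

For fixed $i$ and $\Gamma$, with probability at least $1-2n^{\zeta-\gamma}\ge0.9$, the number (4) is within $2n^{-C-1}\sum_{j\in\Gamma}S_{ij}$ of $\sum_{j\in\Gamma}S_{ij}V_j$. Repeat independently $O(\log n)$ times, and take the median for each pair $(i,\Gamma)$. With probability at least $1-1/(2n)$, all medians satisfy this bound.

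Summing over groups gives each numerator within $2n^{-C-1}Z_i$, where $Z_i=\sum_jS_{ij}$. The same procedure with $V=\mathbf 1$ gives $Z_i$ within the same error. The quotient has error at most $4n^{-C-1}/(1-2n^{-C-1})\le n^{-C}$ for large $n$. Any $\delta<\zeta$ works. ∎

## 6 Conclusions

Over the reals, the quadratic barrier for self-attention needs no hypothesis, and in larger dimensions the cost is that of rectangular matrix multiplication. For short inputs in logarithmic dimension, the barrier at constant error is equivalent to OVC. Under that conjecture, in dimension $\Theta(\log n)$, it begins when the entries become unbounded.

Three questions remain. How much precision does Theorem 1 need? Does its bound add up over many layers in small dimension? How large can $\delta$ be in Theorem 3? We have not optimized $\delta$, and by Theorem 2 a value independent of $C$ would refute OVC.

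## References

1. A. Vaswani et al. Attention is all you need. NeurIPS 2017.
2. F. Duman Keles, P. M. Wijewardena, C. Hegde. On the computational complexity of self-attention. arXiv:2209.04881.
3. J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS 2023.
4. S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
5. L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
6. S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.
7. B. Saha, Y. Xu, C. Ye, H. Yu. On the computational hardness of transformers. arXiv:2603.11332.
8. Transformers are hard for machines, not only for circuits. arXiv:2612.33089.
9. B. Saha, Y. Xu, C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887.
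10. Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055.
11. M. Charikar, P. Siminelakis. Multi-resolution hashing for fast pairwise summations. FOCS 2019.
12. J. Alman, R. Williams. Probabilistic polynomials and Hamming nearest neighbors. FOCS 2015.
13. A. Abboud, R. Williams, H. Yu. More applications of the polynomial method to algorithm design. SODA 2015.
14. A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.
15. L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 2020.
16. L. Chen, R. Williams. An equivalence class for Orthogonal Vectors. SODA 2019.
17. S. Mussmann, S. Ermon. Learning and inference via maximum inner product search. ICML 2016.
18. S. Zharkov, K. Singal, A. Padaki, A. Andoni. Attention via black-box vector search. arXiv:2610.10135.
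19. V. Vassilevska Williams, R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *J. ACM*, 2018.
20. P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
21. P. Bürgisser, M. Karpinski, T. Lickteig. Some computational problems of linear algebra as hard as matrix multiplication. *Computational Complexity*, 1991.
22. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
23. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.
24. A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.*, 1981. See also G. Lotti, F. Romani, On the asymptotic complexity of rectangular matrix multiplication, *Theoret. Comput. Sci.*, 1983.
25. D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Comput.*, 1982. See also the exposition in R. Williams, Faster all-pairs shortest paths via circuit complexity, STOC 2014.

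## Appendix

## A Proofs of the Lemmas for Hardness over the Reals

**Proof of Lemma 1.** Let $x_i=2^{2^{-i-1}}$. The products $x_ix_j$ with $i\ge j$ are powers of 2 with distinct dyadic exponents in $(0,1)$. They are linearly independent over $\mathbb Q$, because $T^{2^k}-2$ is irreducible for every $k$.

In particular, the numbers $x_ix_j$ with $i>j$ are linearly independent. So are the numbers $-(x_i-x_j)^2$ with $i>j$, since each cross term occurs in only one of them. The Lindemann–Weierstrass theorem says that exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. The example is therefore generic for both score functions.

A nonzero rational polynomial in the scores is a real-analytic function of the queries and keys. It is nonzero at the example. Its zero set thus has measure zero, both in the whole space and in the subspace $Q=K$. There are only countably many such polynomials. ∎

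**Proof of Lemma 2.** Fix $a$, $j$ and a line parallel to the $j$th axis. By (F1) and (F2), the part of $G$ on this line where $\partial_ju_a\ge0$ is a union of at most $k$ points and intervals. So is the part where $\partial_ju_a<0$. The bound $k$ is independent of the line, and is uniform over a tame family.

On each interval $u_a$ is monotone and bounded by $U$, so the integral of $|\partial_ju_a|$ there is at most $2U$. Writing $\mathcal B$ for the box, Fubini's theorem gives
$$\int_{G\cap\mathcal B}\sum_{a,j}|I_j|\,|\partial_ju_a|\le4kMNU\operatorname{vol}(\mathcal B).$$
Since $\operatorname{vol}(G\cap\mathcal B)\ge\operatorname{vol}(\mathcal B)/r$, the integrand is at most $4kMNrU$ somewhere. Take $\kappa=4kMN$. ∎

**Proof of Lemma 3.** *Step 1: each partial derivative of $\Phi$ has rank at most one.* A path through an edge $e$ consists of a path from an input to its tail, the edge itself, and a path from its head to an output. The graph is acyclic, so these two paths can be chosen independently, and neither uses $e$. Hence $\partial_eJ=\alpha[\beta_1^T\mid\beta_2^T]$ for some vectors depending on $e$ and $c$. Consequently
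$$\partial_e\Phi=J_1^{-1}\big(\partial_eJ_2-(\partial_eJ_1)\Phi\big)=(J_1^{-1}\alpha)(\beta_2^T-\beta_1^T\Phi).$$

*Step 2: every $X(x)$ is a limit of values of $\Phi$.* Let $Z$ be the complex Zariski closure of the image of $\Phi$. By Chevalley's theorem the image is constructible, so $Z$ is also its Euclidean closure.

The condition $P\circ\Phi=0$ is a system of rational linear equations on the coefficients of a polynomial $P$. Thus $Z$ is cut out by rational polynomials. For any such $P$, the rational polynomial $P(X(x))$ vanishes at $x^*$. By algebraic independence it vanishes identically. Therefore $X(x)\in Z$ for every $x$.

*Step 3: differentiate in $x$.* Identify $\mathbb C$ with $\mathbb R^2$. By Step 2 and (F4), there is a tame map $c:\mathbb R^{hm^2}\to\mathbb C^{2s}$ such that, for every $x$,
$$\det J_1(c(x))\ne0,\qquad\|\Phi(c(x))-X(x)\|_\infty\le1.$$
By (F3), $c$ is $C^1$ on an open tame set $\Omega$ whose complement has measure zero. Apply Lemma 2 to the real and imaginary parts of $\Phi(c(x))-X(x)$, with $G=\Omega$ and the box $[0,L]^{hm^2}$. We obtain a point $x$ at which
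$$\frac{\partial X}{\partial x_j}=\sum_{e=1}^{2s}\frac{\partial c_e}{\partial x_j}(x)\,(\partial_e\Phi)(c(x))+O(1/L)\qquad\text{for every }j.$$

The constant matrices on the left are the slices of the bilinear map $(x,v)\mapsto X(x)v$, whose tensor is $h\odot\langle m,m,d_v\rangle$. By Step 1, the sums on the right are the slices of a tensor of rank at most $2s$. Letting $L\to\infty$ proves the lemma. ∎

## B Proof That OVC Is Necessary in Theorem 2

Suppose OVC fails. Then for some $0<\epsilon\le1$, OV can be solved in time $O(n^{2-\epsilon})$ in dimension $c\ell$ for every constant $c$. We solve $\mathrm{Att}(C,C)$ in time $O(n^{2-\epsilon/4})$ for every $C$. Put $\eta=\epsilon/20$.

**Sampling.** Draw independent exponential variables $E_j$ of mean 1, and set $\sigma_{ij}=Q_i\cdot K_j-\ln E_j$. For fixed $i$, the numbers $e^{-\sigma_{ij}}$ are independent exponential variables with rates $S_{ij}$. The maximizer $j(i)$ of $\sigma_{ij}$ therefore equals $j$ with probability $S_{ij}/Z_i$, where $Z_i=\sum_jS_{ij}$. So $\mathbb E\,V_{j(i)}=Y_i$.

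It suffices to find $j(i)$ with probability $1-o(1)$ for each row. By Hoeffding's inequality, averaging $O(\mu^{-2}\log n)$ independent rounds then gives error at most $\mu$ in all rows with high probability.

Let $T=\min_je^{-\sigma_{ij}}$, which has mean $1/Z_i$, and let $a\ge0$. Given $T$ and the minimizer, memorylessness shows that another key $j$ has $e^{-\sigma_{ij}}\le e^aT$ with probability at most $S_{ij}(e^a-1)T$. Hence
$$\mathbb E\,\#\{j:\sigma_{ij}\ge\sigma_{i,j(i)}-a\}\le e^a.\tag{5}$$

With probability $1-O(1/n)$, all $|\ln E_j|$ are at most $2\ell$; otherwise the round returns arbitrary keys. By (5) with $a=1/n$, the maximum in a given row exceeds all other entries by $1/n$ with probability $1-O(1/n)$. Precision $O(\log n)$ therefore suffices.

Round the entries of $Q,K$ and the numbers $\ln E_j$ to multiples of $\theta$, where $1/\theta$ is a large constant integer. The resulting numbers $\tilde\sigma_{ij}$ satisfy $|\tilde\sigma_{ij}-\sigma_{ij}|\le\eta\ell$. They lie in a known set of $O(\ell)$ multiples of $\theta^2$.

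**Testing.** Given sets $I,J$ of size $O(\sqrt n)$ and a number $t$, we test whether $\tilde\sigma_{ij}=t$ for some $(i,j)\in I\times J$.

Split the coordinates into blocks of constant length $k$. Guess the rounded inner product on each block and the rounded value of $-\ln E_j$, subject to their sum being $t$. There are at most $O(\ell)\cdot O(k)^{\lceil C\ell/k\rceil}\le n^\eta$ guesses when $k$ is large.

For each guess, keep the keys with the guessed noise value. Create one Boolean coordinate for each block and each possible content of a rounded key in that block. A key has a 1 at its actual content in each block. A query has a 1 at every content that would violate the guess. The two Boolean vectors are orthogonal exactly when all block guesses are right.

The dimension is $O(\log n)$. After amplifying the success probability, the test takes time $\tilde O(n^{\eta+1-\epsilon/2})$.

**Listing.** Split the rows and the keys into groups of size about $\sqrt n$. Maintain a list of keys for each row, and call the row *active* while its list has fewer than $n^{3\eta}$ keys.

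Process the values $t$ in decreasing order. For each row group and key group $J$, let $I$ be the active rows of that row group. While the test on $(I,J,t)$ succeeds:

1. Find a row $i$ with a match by binary search.
2. Scan $J$, and add every key with $\tilde\sigma_{ij}=t$ to the list of $i$.
3. Remove $i$ from $I$.

Each successful iteration enlarges an active list, so there are $O(n^{1+3\eta})$ of them. There are $O(n\ell)$ further tests that end the loops. The total time is
$$\tilde O(n^{2-\epsilon/2+4\eta})=O(n^{2-\epsilon/4}).$$

Finally, return for each row the listed key with largest $\sigma_{ij}$. Every listed key has a rounded score at least that of every unlisted key. So if $j(i)$ is unlisted, at least $n^{3\eta}$ keys are within $2\eta\ell$ of the maximum. By (5) and Markov's inequality, this has probability at most $n^{-\eta}$. Thus each row returns $j(i)$ with probability $1-o(1)$, and statement 3 of Theorem 2 fails. ∎
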